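# How Far Can Checkpoints Push the Critical Batch Size?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical batch size (CBS) can be measured by training at a constant learning rate and evaluating an average of the weights. The average never affects training, so any other function of the saved weights could replace it. We determine the CBS under the best such function, for mini-batch SGD on Gaussian least squares with capacity exponent $a$ and source exponent $b$. With $D$ samples, weight averaging supports batch sizes up to $D^{1-a/b}$ when $b>a$, and no growing batch size otherwise. We show that the same training algorithm has CBS of order $D^{1-a/(a+b-1)}$ for all $a,b>1$ once its checkpoints are processed optimally. An explicit correction, computed from checkpoints and logged training losses alone, attains this batch size. It matches the best estimator with access to the raw data, including the leading constant. No function of the trajectory supports a larger order of batch size. We also find the exchange rate between memory and parallelism: beyond a threshold, the CBS grows as the power $a/(b-1)$ of the number of stored vectors.

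## 1 Introduction

The critical batch size is the largest batch size at which more parallelism costs almost no extra data. Zhang et al. (2024) find that in language model pre-training it depends mainly on the data size $D$. They support this finding with an analysis of averaged SGD in least squares. When the eigenvalues decay as $i^{-a}$ and the signal as $i^{-b}$, their CBS is $1$ for $b\le a$ and of order $D^{1-a/\min\{b,2a+1\}}$ for $b>a$.

Their protocol has two separate parts. One is a run at a constant learning rate. The other is a *read-out*, a weight average that turns the run into a model. They observe that averaging is most useful at large batch sizes, and describe it as a way to spend memory for optimization efficiency. This suggests a question: **if training is left untouched, how much parallelism can the best read-out buy, and how much memory does it need?**

One might expect the answer to be very little. After $n$ steps, SGD has barely moved along directions with curvature below $1/n$, and averaging cannot repair that. The average gradient still contains the missing signal, however, scaled by the unknown curvature. The jitter between consecutive checkpoints, which averaging discards, measures that curvature. We determine what these two sources of information can achieve together.

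### 1.1 Main Takeaways

> 1. The read-out changes the exponent of the CBS. For $(a,b)=(2,3)$ it rises from $1/3$ to $1/2$. For $(a,b)=(2,2)$ it rises from $0$ to $1/3$.
> 2. The gain needs no additional data, forward passes or gradient evaluations.
> 3. When $b>a$, a bank of up to $D^{1/b}$ checkpoints or moving averages cannot beat the exponent of one tail average, however it is processed.
> 4. The new scaling laws hold for the 20% overhead definition of CBS, without logarithmic factors. They do not depend on the model size $N$ once $N\gg D^{1/b}$.

### 1.2 Theoretical Results

Put $s=(b-1)/a$, so that $n$ steps of gradient descent leave an excess risk of order $n^{-s}$.

**Theorem 1** (Informal version of Theorems 2 and 3). *Suppose that $M$ vectors are kept from an $n$-step run, where $n^{1/a}\ll M\le n$. The largest number of samples that can then be used efficiently is of order $Mn^s$.*

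**Corollary 1** (Informal version of Corollary 2). *With $M=D^\mu$ stored vectors and the best read-out, the CBS scales as follows.*

| Memory | Exponent of $D$ in the CBS |
|---|---|
| $\mu\le 1/b$, when $b>a$ | at most $1-a/b$ |
| $\max\{1/b,\,1-s\}<\mu\le 1/(1+s)$ | $1-(1-\mu)/s$ |
| $\mu\ge 1/(1+s)$, or the whole trajectory | $s/(1+s)=1-a/(a+b-1)$ |

## 2 Training Protocol and Read-out Design

### 2.1 Settings

Let $x\sim\mathcal N(0,H)$ in $\mathbb R^N$ and $y\mid x\sim\mathcal N(x^\top w^*,\sigma^2)$. The excess risk of $w$ is $\|w-w^*\|_H^2$, where $\|v\|_H^2=v^\top Hv$. Fix $a,b>1$ and write
$$s=\frac{b-1}{a},\qquad \beta=\frac{b-1}{b},\qquad T=\sum_{i\ge1}i^{-a}.$$
Let $\mathcal P$ be the class of problems satisfying
$$\tfrac14 i^{-a}\le\lambda_i(H)\le i^{-a}\quad(i\le N),\qquad \|H^{-s/2}w^*\|_H\le1,\qquad \tfrac12\le\sigma^2\le1 .$$
These are the worst-case capacity and source conditions (Caponnetto and De Vito, 2007). Zhang et al. use the same exponents with a prior on $w^*$. The eigenvectors of $H$ are unknown.

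SGD starts at $w_0=0$. Step $t=0,\dots,n-1$ draws $B$ fresh samples, forms the residuals $r_{t,l}=x_{t,l}^\top w_t-y_{t,l}$, and computes
$$g_t=\frac1B\sum_{l=1}^B r_{t,l}x_{t,l},\qquad \ell_t=\frac1B\sum_{l=1}^B r_{t,l}^2,\qquad w_{t+1}=w_t-\gamma_tg_t. \tag{1}$$
We allow any deterministic schedule with $0\le\gamma_t\le\min\{1,B/(4T)\}$. Up to constants, this is the stability range in Theorem 3 of Zhang et al.

A *buffer* is a vector $\sum_t c_tw_t$ with real coefficients fixed in advance. Checkpoints, tail averages and exponential weight averages are all buffers. A *record of size $M$* consists of $M$ buffers and all the training losses $\ell_t$. We write $M=\infty$ when the whole trajectory is kept. A *read-out* is any measurable, possibly randomized, function of the record.

### 2.2 Reading Curvature from Checkpoints

Take a constant learning rate $\gamma\in(0,1]$, a tolerance $\delta\in(0,1/4]$ and an integer $J$. Set
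$$m_0=\lceil\delta n\rceil,\qquad m_1=n-2J,\qquad m=m_1-m_0.$$
Store the average $\bar w=m^{-1}\sum_{t=m_0}^{m_1-1}w_t$, the checkpoint $w_{m_0}$, and the last $2J+1$ checkpoints. This record has size $2J+3$. It determines the average gradient $\bar g=(w_{m_0}-w_{m_1})/(\gamma m)$ and the last $2J$ gradients.

With $\mathcal J=\{m_1,m_1+2,\dots,n-2\}$, define
$$X_t=B(g_t-g_{t+1})(g_t-g_{t+1})^\top-2g_tg_{t+1}^\top,\qquad \widehat H=\frac{\sum_{t\in\mathcal J}X_t}{\sum_{t\in\mathcal J}(\ell_t+\ell_{t+1})}.$$
Differencing removes the slow drift of the run. The nonsymmetric term cancels a rank-one bias, which is present because the run has not converged.

We then take a regularized Newton step from $\bar w$. The regularizer approximates Pinsker's filter $\varphi_*(x)=(1-x^{-s/2})_+$.

**Lemma 1.** *There is a polynomial $\pi$ with $\pi(0)=0$, depending only on $s$ and $\delta$, such that $\varphi(x)=x\,\pi(1/(1+x))$ satisfies, for all $x>0$,*
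$$|1-\varphi(x)|\le(1+\delta)\min\{1,x^{-s/2}\},\qquad |\varphi(x)-\varphi_*(x)|\le2\delta\min\{1,x\}.$$

For a data budget $D$, put $k=\big(\frac{b(b+1)}{b-1}D\big)^{1/b}$ and $\lambda=k^{-a}$. The read-out is
$$\widehat w=\bar w-\lambda^{-1}\pi(\widehat R)\,\bar g,\qquad \widehat R=\lambda(\widehat H+\lambda I)^{-1}. \tag{2}$$
As a safeguard, it returns $\bar w$ if the symmetric part of $\widehat H$ has an eigenvalue below $-\lambda/2$.

The output is a linear combination of the stored vectors, with coefficients determined by their Gram matrix and the losses. Computing it takes $O(M^2N)$ operations. This is within the $O(DN)$ cost of training whenever $M\lesssim\sqrt D$.

## 3 Critical Batch Size under a Memory Budget

Define
$$\mathcal E_M(n,B)=\inf\ \sup_{\mathcal P}\ \mathbb E\|\widehat w-w^*\|_H^2,$$
where the infimum is over schedules, records of size $M$ and read-outs. The following is the definition of Zhang et al., with the read-out included among the tuned choices.

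**Definition 1.** Fix an overhead $\varepsilon\in(0,1]$, such as $0.2$. Let $\mathcal E_M^{\rm opt}(D)=\min_{nB\le D}\mathcal E_M(n,B)$. The critical batch size $B_M^*(D)$ is the largest $B$ for which some $n\ge1$ satisfies
$$nB\le(1+\varepsilon)D\qquad\text{and}\qquad \mathcal E_M(n,B)\le\mathcal E^{\rm opt}_M(D).$$

A 20% overhead is sensitive to constant factors in the risk, so we need a sharp benchmark. From now on, assume $N/D^{1/b}\to\infty$, and put
$$C_\star=b^{1/b}\Big(\frac{b-1}{b+1}\Big)^{\beta}.$$
The next lemma is a standard consequence of Pinsker (1980).

**Lemma 2.** *Every estimator based on $D$ raw samples has worst-case expected excess risk over $\mathcal P$ at least $(1-o(1))C_\star D^{-\beta}$.*

## 4 Theory on Scaling with Data Size and Memory

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. All proofs are in the appendix.

### 4.1 Attaining the Raw-Data Risk in Fewer Steps

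Let $\mu_0=\max\{1/b,1-s\}$. Since $a>1$, we have $\mu_0<1/(1+s)$.

**Theorem 2.** *Fix $\mu\in(\mu_0,1/(1+s)]$, $\gamma\in(0,1]$ and $\delta\in(0,1/4]$, and let $\nu=(1-\mu)/s$. There is a constant $K$ such that, with*
$$n=\lceil KD^\nu\rceil,\qquad B=\lfloor D/n\rfloor,\qquad J=\lfloor D^\mu/6\rfloor,$$
*the read-out (2) satisfies, for all large $D$,*
$$\sup_{\mathcal P}\mathbb E\|\widehat w-w^*\|_H^2\le(1+C\delta)\,C_\star D^{-\beta}.$$
*Here $C$ depends only on $a$ and $b$.*

The proof bounds the risk by three main terms, of orders
$$k^{1-b},\qquad \frac kD,\qquad \frac kJ\,n^{-s}.$$
The first two are the usual bias and variance. The third is the cost of estimating curvature from only $J$ pairs of steps. It carries the factor $n^{-s}$ because the estimate is applied only to the error that SGD has left. It is negligible once $Jn^s\gg D$.

For comparison, every fixed convex average of the same iterates has worst-case risk $\gtrsim n^{-s}\asymp D^{-(1-\mu)}$, which is polynomially larger than $D^{-\beta}$. To see this, put all the signal on eigenvector $\lceil(2n)^{1/a}\rceil$. The mean of every iterate then retains at least half of its initial error.

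### 4.2 A Limit for Every Read-out

**Theorem 3.** *There are $c,C>0$, depending only on $a$ and $b$, with the following property. Let $D=nB$ and*
$$D_{\rm eff}=n^s\max\{n^{1/a},\min\{M,n\}\}.$$
*If $D\ge CD_{\rm eff}$, $B\ge C\log(2n)$ and $N\ge2D^{1/b}$, then*
$$\mathcal E_M(n,B)\ge c\,D^{-\beta}\,(D/D_{\rm eff})^{2a\beta/(2a+b)}.$$

The hard instances use what regression texts call suppressor variables. One weak feature is a noisy copy of the label. Many weaker features are uncorrelated with the label, but each is slightly correlated with the noise in that copy. The optimal predictor uses them to cancel the noise, so it needs the signs of these correlations.

The mean gradient reveals almost nothing about the signs until SGD has begun to learn the first feature. The gradient fluctuations do reveal them, but each buffer supplies only one sample's worth of this information, whatever the batch size.

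### 4.3 The Scaling Law

**Corollary 2.** *Let $M=\lceil D^\mu\rceil$ with $\mu\in[0,\infty]$.*

1. *If $\mu>\mu_0$, then $\mathcal E_M^{\rm opt}(D)\sim C_\star D^{-\beta}$ and*
$$B_M^*(D)\asymp\min\Big\{D\,(M/D)^{1/s},\ D^{s/(1+s)}\Big\}.$$
*In particular, $B^*_\infty(D)\asymp D^{1-a/(a+b-1)}$ for all $a,b>1$.*
2. *If $b>a$ and $\mu\le1/b$, then $B_M^*(D)\lesssim D^{1-a/b}$. A single tail average attains risk $O(D^{-\beta})$ at a batch size of this order.*

The case $s=1$ is the class $\|w^*\|\le1$. There $B_\infty^*\asymp\sqrt D$ for every capacity exponent, whereas averaging gives $D^{1/(a+1)}$.

> **Takeaway on memory and parallelism.** Above the threshold $D^{\mu_0}$, the critical batch size grows as $M^{1/s}$. The growth stops when a constant fraction of the checkpoints is stored. Any further gain in the exponent requires changing the run itself.

## 5 Related Work

**Critical batch size.** McCandlish et al. (2018) proposed a model of the trade-off between steps and data. Our question, definition and regression model come from Zhang et al. (2024), whose analysis builds on Zou et al. (2023). Jain et al. (2018) and Mücke et al. (2019) study mini-batching with tail averaging, and the tail-average rate in Corollary 2(2) is known from this line of work.

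Recent papers obtain gains by changing the optimizer. Morwani et al. (2026) and J.-N. Wang et al. (2026) study momentum. In the latter, $s/(1+s)$ appears as the CBS exponent of the last iterate of constant-step SGD, at the suboptimal risk $D^{-s/(1+s)}$. Theorem 2 extracts the minimax risk from such a run. Wan and Fang (2026) reach the minimax rate up to logarithms using momentum and a low-rank preconditioner, and prove a memory lower bound for a class of such optimizers. Our lower bound fixes the optimizer and covers every estimator.

**Processing a trajectory.** Iterate averaging is classical (Polyak and Juditsky, 1992). Scieur et al. (2017) extrapolate using the Gram matrix of iterate differences. Luner and Grimmer (2024) optimize fixed weights for gradient descent. Block and Zhang (2025) treat the choice of output as statistical estimation from a trajectory, a viewpoint we share. S. Wang et al. (2026) prove an information limit for nonlinear checkpoint merging in noiseless, two-dimensional problems. To our knowledge, earlier work neither raises the CBS exponent above $1-a/b$ by post-processing nor bounds it over all read-outs.

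**Curvature from gradients.** Correcting an estimator by one Newton step is due to Le Cam (1956). Estimating curvature by outer products of gradients goes back at least to Berndt et al. (1974). Brouste and Esstafa (2023) apply a Fisher-scoring step to SGD in fixed dimension. The read-out (2) builds on these ideas. Its new features are that the curvature comes from a few aggregated gradients of an unconverged run, and that the resulting error is shown to be unavoidable.

## 6 Concluding Remarks

An SGD run can contain a polynomially better model than any fixed convex average of its weights. Extracting that model raises the critical batch size to $D^{1-a/(a+b-1)}$, and this is the limit of post-processing.

The results are minimax statements about well-specified Gaussian regression. The read-out uses the exponents $a,b$ and the link between gradient noise and curvature, and we have not tested it on neural networks. Memory here counts fixed linear buffers, so data-dependent sketches are covered only by the bound for $M=\infty$. For $\mu\le\mu_0$, we prove only Corollary 2(2) and the general bound of Theorem 3.

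## References

- Berndt, Hall, Hall and Hausman (1974). Estimation and inference in nonlinear structural models. *Ann. Econ. Soc. Meas.*
- Block and Zhang (2025). EMA without the lag: bias-corrected iterate averaging schemes. arXiv preprint.
- Brouste and Esstafa (2023). One-step corrected projected stochastic gradient descent for statistical estimation. arXiv:2306.05896.
- Caponnetto and De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Jain, Kakade, Kidambi, Netrapalli and Sidford (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR*.
- Junge and Xu (2003). Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*
- Le Cam (1956). On the asymptotic theory of estimation and testing hypotheses. *Third Berkeley Symposium*.
- Luner and Grimmer (2024). On averaging and extrapolation for gradient descent. arXiv:2402.12493.
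- McCandlish, Kaplan, Amodei et al. (2018). An empirical model of large-batch training. arXiv:1812.06162.
- Morwani, Meterez, Nair and Kakade (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- Mücke, Neu and Rosasco (2019). Beating SGD saturation with tail-averaging and minibatching. *NeurIPS*.
- Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*
- Polyak and Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Scieur, d'Aspremont and Bach (2017). Nonlinear acceleration of stochastic algorithms. *NeurIPS*.
- Wan and Fang (2026). Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
- J.-N. Wang, Huang, Li, Z. Wang and Wu (2026). Momentum in large-batch training. arXiv:2609.02728.
- S. Wang et al. (2026). QAM: quadratic-accurate checkpoint merging via sequential consistency. arXiv:2609.35168.
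- Zhang, Morwani, Vyas, Wu, Zou, Ghai, Foster and Kakade (2024). How does critical batch size scale in pre-training? arXiv:2410.21676.
- Zou, Wu, Braverman, Gu and Kakade (2023). Benign overfitting of constant-stepsize SGD for linear regression. *JMLR*.

# Appendix

## A Complete Proof of Theorem 2

Implied constants in this section may depend on $a,b,\mu,\gamma,\delta$ and a moment order $p\ge2$. They do not depend on $K$, $D$, $N$ or the instance. Limits are taken with $K\ge1/\delta$ fixed. For a real random variable, write $[X]_p=(\mathbb E|X|^p)^{1/p}$.

### A.1 The Filter

*Proof of Lemma 1.* Let $\chi:[0,\infty)\to[0,1]$ be continuous, compactly supported and equal to $1$ on $[0,\delta^{-2/s}]$. Put $\tilde r=(1-\varphi_*)\chi$ and $z=1/(1+x)$, and fix an integer $q\ge\max\{1,s/2\}$.

As a function of $z$, $\tilde r$ vanishes near $0$ and equals $1$ near $1$. So $(\tilde r z^{-q}-1)/(1-z)$ extends continuously to $[0,1]$. Approximate it uniformly within $\delta$ by a polynomial $h$, and set $r(z)=z^q(1+(1-z)h(z))$. Then
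$$|r-\tilde r|\le\delta z^q(1-z)\le\delta\min\{1,x,x^{-s/2}\},\qquad |\tilde r-(1-\varphi_*)|\le\delta\,1_{x\ge1}.$$
Since $r(1)=1$, the function $\pi(z)=z(1-r(z))/(1-z)$ is a polynomial. It vanishes at $0$ and gives $\varphi=1-r$. Both bounds follow. ∎

### A.2 Moments of the Run

Let $\mathbb E_t$ denote expectation conditional on $\mathcal F_t$, the σ-field of the first $t$ batches. Put
$$e_t=w_t-w^*,\quad \zeta_t=g_t-He_t,\quad \sigma_t^2=\sigma^2+\|e_t\|_H^2,\quad \omega_t=1+B\|e_t\|_H^2,\quad P_t=He_te_t^\top H.$$
Then $P_t\preceq\|e_t\|_H^2H$ and $\sigma_t^2\le\omega_t$. The Gaussian fourth-moment formula gives
$$\mathbb E_t\zeta_t=0,\qquad \mathbb E_t\ell_t=\sigma_t^2,\qquad \mathbb E_t\zeta_t\zeta_t^\top=(\sigma_t^2H+P_t)/B. \tag{3}$$

For Hilbert-space martingale differences $d_i$, the Burkholder and Minkowski inequalities give $[\|\sum d_i\|]_p^2\le C_p\sum[\|d_i\|]_p^2$. Apply this within one batch, and use Cauchy–Schwarz and the equivalence of Gaussian moments. For every $\mathcal F_t$-measurable matrix $Q$,
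$$(\mathbb E_t\|Q\zeta_t\|^p)^{2/p}\lesssim\frac{\sigma_t^2}{B}\operatorname{tr}(QHQ^\top),\qquad (\mathbb E_t\|Qg_t\|^p)^{2/p}\lesssim\frac{\omega_t}{B}\operatorname{tr}(QHQ^\top). \tag{4}$$

Let $\bar e$ and $\bar\zeta$ denote averages over $m_0\le t<m_1$, so that $\bar g=H\bar e+\bar\zeta$.

**Lemma 3.** *Suppose $m\ge n/2$ and $B$ exceeds a constant depending on $p$ and $a$. Then, for $m_0\le t\le n$,*
$$[\|e_t\|_H]_p^2\lesssim n^{-s}+\frac1B,\qquad \|\mathbb E\bar e\|_H^2\lesssim n^{-s},\qquad [\|\bar e-\mathbb E\bar e\|_H]_p^2\lesssim\frac{n^{1/a}}{nB}.$$

*Proof.* With $A=I-\gamma H$, we have $e_t=A^te_0-\gamma\sum_{u<t}A^{t-1-u}\zeta_u$. The source condition gives
$$\|A^te_0\|_H^2\le\sup_{0\le x\le1}x^se^{-2\gamma tx}\le\min\{1,Ct^{-s}\}.$$
Since $\gamma^2\sum_{u\ge0}\operatorname{tr}(H^2A^{2u})\le T$, the martingale inequality and (4) give
$$[\|e_t-A^te_0\|_H]_p^2\le\frac{C_pT}{B}\max_{u<t}[\sigma_u]_p^2.$$
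For $B\ge9C_pT$, induction yields $[\sigma_t]_p\le3$ for all $t$. This proves the first two bounds.

Next, $\bar e-\mathbb E\bar e=-\sum_{u<m_1}f_u(H)\zeta_u$ for deterministic functions with $0\le f_u(x)\le\min\{1,1/(mx)\}$. The third quantity is therefore at most a constant times
$$\frac nB\sum_i\min\{i^{-2a},m^{-2}\}\lesssim \frac{n^{1/a}}{nB}.\qquad∎$$

Under the hypotheses of Theorem 2, $\mu\le\nu<\min\{1,a/b\}$. Hence, for large $D$,
$$m\ge(1-2\delta)n,\qquad nB\sim D,\qquad B\le n^s,\qquad Jn^s\gtrsim K^sD.$$
Moreover, each of $B$, $J/k$ and $k/n^{1/a}$ grows as a positive power of $D$.

Put $H_\lambda=H+\lambda I$ and $W=H_\lambda^{-1/2}$. Then $\operatorname{tr}(WHW)\lesssim k$. Lemma 3 and (4) give
$$[\omega_t]_p\lesssim1\quad(t\ge m_0),\qquad [\|W\bar\zeta\|]_p^2\lesssim k/D,\qquad [\|\bar e-\mathbb E\bar e\|_H]_p^2=o(k/D). \tag{5}$$

### A.3 The Curvature Estimate

Define
$$Y_t=X_t-(\ell_t+\ell_{t+1})H,\qquad F_t=\mathbb E_tY_t,\qquad G_t=\mathbb E_tg_tg_t^\top .$$
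By (3) and $He_{t+1}=He_t-\gamma Hg_t$,
$$BG_t=\sigma_t^2H+(B+1)P_t,\qquad \mathbb E_tg_tg_{t+1}^\top=P_t-\gamma G_tH,$$
$$\mathbb E_tP_{t+1}=P_t-\gamma HP_t-\gamma P_tH+\gamma^2HG_tH.$$
Substitute these into the expansion
$$X_t=Bg_tg_t^\top+Bg_{t+1}g_{t+1}^\top-(B+2)g_tg_{t+1}^\top-Bg_{t+1}g_t^\top .$$
The terms $P_t$, $HP_t$ and $P_tH$ cancel, leaving
$$F_t=2\gamma\sigma_t^2H^2+2\gamma G_tH+(B+1)\gamma^2HG_tH .$$
The first and third terms are positive semidefinite, and all three end in a factor $H$. Since $0\preceq G_t\preceq3\omega_tH/B$ and $H\preceq I$,
$$v^\top F_tv\ge-\frac{6\omega_t}{B}\|v\|_H^2,\qquad \|WF_tv\|\le14\,\omega_t\,\gamma\|Hv\|_H . \tag{6}$$

Put $\Omega_t=\omega_t^2+\mathbb E_t\omega_{t+1}^2$. For every $\mathcal F_t$-measurable vector $v$,
$$\mathbb E_t\|WY_tv\|^2+\mathbb E_t\|WY_t^\top v\|^2\lesssim k\,\Omega_t\|v\|_H^2. \tag{7}$$
Indeed, each rank-one term of $X_t$ contributes at most a constant times $B^2\,\mathbb E_t[\|Wg'\|^2(v^\top g'')^2]$, where $g',g''\in\{g_t,g_{t+1}\}$. Cauchy–Schwarz and (4) with $p=4$ bound this as claimed. For the loss term, use $\mathbb E_t(\ell_t+\ell_{t+1})^2\lesssim\Omega_t$ and $\|WHv\|\le\|v\|_H$.

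Let $S$, $\bar F$, $Z$ and $\bar\omega$ be the averages over $t\in\mathcal J$ of $\ell_t+\ell_{t+1}$, $F_t$, $Y_t-F_t$ and $\omega_t$, respectively. Then
$$\widehat H-H=(\bar F+Z)/S.$$
The summands of $Z$ are martingale differences, because $Y_t$ is $\mathcal F_{t+2}$-measurable.

**Lemma 4.** *The event $\mathcal A=\{S\ge\frac12,\ 6\bar\omega/B\le\frac18,\ \|WZW\|\le\frac18\}$ fails with probability $O(D^{-q})$ for every $q$. On $\mathcal A$,*
$$v^\top(\widehat H+\lambda I)v\ge\tfrac12\|v\|_{H_\lambda}^2\quad\text{for all }v. \tag{8}$$

*Proof.* Inequality (8) follows from (6) and the definition of $\mathcal A$.

We have $S\ge1+J^{-1}\sum_{t=m_1}^{n-1}(\ell_t-\sigma_t^2)$, and the martingale term has $L^p$ norm $O(J^{-1/2})$. Also $[\bar\omega/B]_p\lesssim1/B$.

For the third condition, we use the noncommutative Burkholder inequality (Junge and Xu, 2003, Theorem 5.1). For a random matrix, write $\|X\|_{(p)}=(\mathbb E\operatorname{tr}(X^\top X)^{p/2})^{1/p}$. For $p\ge2$, matrix martingale differences $\Delta_t$ of any dimension satisfy
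$$\Big\|\sum\Delta_t\Big\|_{(p)}\le C_p\max\Big\{\Big\|\big(\textstyle\sum\mathbb E_t\Delta_t^\top\Delta_t\big)^{1/2}\Big\|_{(p)},\ \Big\|\big(\sum\mathbb E_t\Delta_t\Delta_t^\top\big)^{1/2}\Big\|_{(p)},\ \big(\sum\|\Delta_t\|_{(p)}^p\big)^{1/p}\Big\}.$$
Take $\Delta_t=W(Y_t-F_t)W$. By (7), both conditional variances are $\preceq Ck\Omega_tWHW$. Also $\operatorname{tr}(WHW)^{p/2}\lesssim k$. Bounding the Schatten norm by the trace norm and using (4) and (5) gives $\|\Delta_t\|_{(p)}\lesssim k$. Therefore
$$[\|WZW\|]_p\lesssim k^{1/p}\sqrt{k/J}+J^{1/p}k/J\lesssim D^{1/p}\sqrt{k/J}.$$
Markov's inequality with large $p$ now handles all three conditions. ∎

### A.4 The Risk

Let $R=\lambda H_\lambda^{-1}$, and let $w^\circ=\bar w-\lambda^{-1}\pi(R)\bar g$ be the read-out with the true curvature. Writing $\Phi=\varphi(H/\lambda)$,
$$w^\circ-w^*=(I-\Phi)\mathbb E\bar e-\Phi H^{-1}\bar\zeta+(I-\Phi)(\bar e-\mathbb E\bar e).$$

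The first term is deterministic. Its squared $H$-norm is at most $(1+\delta)^2\lambda^s=(1+\delta)^2k^{1-b}$, by Lemma 1 and the source condition. The third term has mean square $o(k/D)$ by (5).

The second term has mean zero. By (3) and Lemmas 1 and 3, its mean square is at most
$$\frac{1+o(1)}{mB}\sum_i\varphi(\lambda_i/\lambda)^2\le\frac{1+o(1)}{(1-2\delta)D}\Big(k\int_0^1(1-u^{(b-1)/2})^2du+C\delta k\Big).$$
Here we used that $\varphi_*(x)+2\delta\min\{1,x\}$ is nondecreasing and that $\lambda_i/\lambda\le(k/i)^a$.

The integral equals $(b-1)^2/(b(b+1))$. Our choice of $k$ gives
$$k^{1-b}+\frac{(b-1)^2}{b(b+1)}\frac kD=C_\star D^{-\beta}.$$
Hence, with $C$ depending only on $a$ and $b$,
$$\mathbb E\|w^\circ-w^*\|_H^2\le(1+C\delta+o(1))\,C_\star D^{-\beta}. \tag{9}$$

We now compare $\widehat w$ with $w^\circ$. On $\mathcal A$ the safeguard is inactive, and (8) implies
$$\|(\widehat H+\lambda I)^{-1}v\|_{H_\lambda}\le2\|Wv\|,\qquad \|\widehat Rv\|_{H_\lambda}\le2\|v\|_{H_\lambda}.$$
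Put $u_i=\lambda^{-1}R^i\bar g$. The resolvent identity gives
$$\lambda^{-1}(\widehat R^q-R^q)\bar g=-\sum_{i=1}^q\widehat R^{q-i}(\widehat H+\lambda I)^{-1}(\widehat H-H)u_i.$$
So on $\mathcal A$,
$$\|\widehat w-w^\circ\|_H\lesssim\sum_{i=1}^{\deg\pi}\big(\|W\bar Fu_i\|+\|WZu_i\|\big).$$

Each $u_i$ is $\mathcal F_{m_1}$-measurable and satisfies
$$\gamma\|Hu_i\|_H\le\gamma\|\bar g\|_H=\frac{\|e_{m_0}-e_{m_1}\|_H}{m},\qquad \|u_i\|_H\le\|\bar e\|_H+\|W\bar\zeta\|.$$
Using (5)–(7), Lemma 3, Cauchy–Schwarz and the orthogonality of martingale differences, we obtain
$$\mathbb E\|W\bar Fu_i\|^2\lesssim\frac1{n^2B},\qquad \mathbb E\|WZu_i\|^2\lesssim\frac kJ\Big(n^{-s}+\frac kD\Big).$$
Consequently,
$$\mathbb E\big[\|\widehat w-w^\circ\|_H^2\,1_{\mathcal A}\big]\lesssim(K^{-s}+o(1))D^{-\beta}. \tag{10}$$

Finally, the safeguard ensures $\|\widehat R\|\le2$ whenever the correction is used. Thus $\|\widehat w-w^*\|_H\lesssim\|\bar e\|_H+\|\bar g\|/\lambda$ always holds, and the right side has $L^4$ norm polynomial in $D$. By Lemma 4, the event $\mathcal A^c$ contributes $o(D^{-\beta})$ to the risk.

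Choose $K$ so that (10) is eventually at most $\delta^2C_\star D^{-\beta}$. Combining it with (9) by the triangle inequality in $L^2$ proves Theorem 2. ∎

## B Complete Proof of Theorem 3

Implied constants now depend only on $a$ and $b$. The symbols introduced here are local to this section. Fix a schedule and a record, and put $M'=\min\{M,n\}$.

### B.1 The Instances

Let $\eta\in(0,1/4]$ be a small constant, chosen at the end. Set $c_1=4^{-b}\eta^{2+b/a}$ and
$$\Gamma=(c_1D/D_{\rm eff})^{2a/(2a+b)},\qquad j=\lceil(n\sqrt\Gamma/\eta)^{1/a}\rceil,\qquad k=\lfloor(D/\Gamma)^{1/b}\rfloor.$$
Taking $C\ge1/c_1$ ensures $\Gamma\ge1$. Since $D/\Gamma=\Gamma^{b/(2a)}D_{\rm eff}/c_1\ge1$,
$$j^{b-1}\max\{j,M'\}\le2^b\eta^{-b/a}\Gamma^{b/(2a)}D_{\rm eff}\le\eta^2k^b.$$
In particular $j\le k$.

Put $d_i=i^{-a}/2$, $\theta^2=c_0j^{1-b}$ and $\rho^2=j^{b-1}k^{-b}/16$, where $c_0\le1/16$ depends only on $a$ and $b$. Then
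$$k\rho^2\le\tfrac1{16},\qquad \rho^2\max\{j,M'\}\le\eta^2,\qquad nd_j\le\eta/\sqrt\Gamma,\qquad D\theta^2\rho^2\lesssim\Gamma. \tag{11}$$

Let $\mathcal I=\{k+1,\dots,2k\}$, and take signs $\alpha\in\{\pm1\}^{\mathcal I}$, extended by zero to $\mathbb R^N$. With $y,z_1,\dots,z_N$ independent standard Gaussians, define
$$x_j=\sqrt{d_j}\,(z_j+\theta y),\qquad x_i=\sqrt{d_i}\,(z_i+\rho\alpha_iz_j)\quad(i\ne j).$$
We check that these problems belong to $\mathcal P$. Write $\Lambda=\operatorname{diag}(d_i)$, and let $f$ be the $j$th coordinate vector.

*Capacity.* We have $H=\Lambda^{1/2}\Sigma\Lambda^{1/2}$, where
$$\Sigma=(I+\rho\alpha f^\top)(I+\rho\alpha f^\top)^\top+\theta^2ff^\top.$$
By (11), $\frac12I\preceq\Sigma\preceq2I$. Hence $\frac14i^{-a}\le\lambda_i(H)\le i^{-a}$.

*Noise.* Solving $Hw^*=\mathbb E[xy]=\theta\sqrt{d_j}\,f$ gives
$$\sigma^2=\frac1{1+\theta^2(1+k\rho^2)}\in[\tfrac12,1],\qquad \Lambda^{1/2}w^*=\sigma^2\theta\big((1+k\rho^2)f-\rho\alpha\big). \tag{12}$$

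*Source.* The coordinates $U=\{j\}\cup\mathcal I$ form an invariant block of $H$, with eigenvalues at least $d_{2k}/2$. Let $\Pi$ be the spectral projector of this block onto $[0,d_j/2]$. We have $H_{jj}\ge d_j$ and $\|(H-H_{jj}I)f\|^2\le k\rho^2d_kd_j$. It follows that $\|\Pi f\|^2\le4k\rho^2d_k/d_j$. Therefore
$$\|H^{-s/2}w^*\|_H^2=\theta^2d_j\,f^\top H^{-1-s}f\lesssim\theta^2\big(d_j^{-s}+k\rho^2d_k^{-s}\big)\lesssim c_0 .$$
Fix $c_0$ small enough that the left side is at most $1$.

### B.2 A Run with One Coordinate Muted

Fix $i\in\mathcal I$, and let a tilde denote setting coordinate $i$ to zero. The *muted run* uses the residuals $r_{t,l}=x_{t,l}^\top\tilde w_t-y_{t,l}$ in (1). Coordinate $i$ is still updated and recorded, but it does not influence the residuals.

Let $\mathbb P_\alpha$ and $\mathbb Q_\alpha$ be the laws of the record in the true run and the muted run. All expectations in B.2 and B.3 refer to the muted run.

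*Residuals are bounded.* The coordinates other than $i$ perform ordinary SGD for the Gaussian regression of $y$ on the remaining features. The covariance of those features has norm at most $1$ and trace at most $T$. For $x\in[0,1]$, telescoping gives
$$\sum_{u<t}\gamma_u^2x^2\prod_{u<v<t}(1-\gamma_vx)^2\le x\max_u\gamma_u .$$
Unroll the recursion and apply (3) to this regression. We get
$$\mathbb Er_{t,l}^2\le\mathbb Ey^2+\frac{2T\max_u\gamma_u}{B}\max_{u<t}\mathbb Er_{u,l}^2.$$
The coefficient is at most $1/2$, so $\mathbb Er_{t,l}^2\le2$ for all $t$.

*The block barely moves.* Let $h_t=\Lambda_U^{1/2}w_{t,U}$ and $\mathfrak h=\max_{t\le n}\mathbb E\|h_t\|^2$. Then
$$h_{t+1}=h_t-\gamma_t\Lambda_U(\Sigma_U\tilde h_t-\theta f)+\text{a martingale difference}.$$
The martingale difference has mean square $\lesssim B^{-1}\sum_{u\in U}d_u^2\lesssim jd_j^2/B$. Summing over the steps,
$$\sqrt{\mathfrak h}\le nd_j\big(2\sqrt{\mathfrak h}+\theta\big)+C\,nd_j\sqrt{j/D}.$$
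Since $nd_j\le1/4$, (11) gives
$$\rho^2D\,\mathfrak h\lesssim(nd_j)^2(D\theta^2\rho^2+j\rho^2)\lesssim\eta^2. \tag{13}$$

*The sign enters through one scalar per step.* We have
$$g_{t,i}=\sqrt{d_i}\,(\xi_t+\rho\alpha_iq_t),\qquad \xi_t=\frac1B\sum_lr_{t,l}z_{t,l,i},\qquad q_t=\frac1B\sum_lr_{t,l}z_{t,l,j}.$$
The $\xi_t$ are martingale differences with variance at most $2/B$. Because $z_j$ is independent of $y$,
$$\mathbb E_tq_t=(f+\rho\alpha)^\top\tilde h_t,\qquad \mathbb E(q_t-\mathbb E_tq_t)^2\le6/B.$$
Let $q=(q_t)_{t<n}$, and let $V$ be any deterministic matrix with at most $M'$ orthonormal rows. Split $q$ into its predictable and martingale parts. By (11) and (13),
$$\rho^2B\,\mathbb E\|Vq\|^2\lesssim\rho^2B\Big(n\mathfrak h+\frac{M'}B\Big)\lesssim\eta^2. \tag{14}$$

### B.3 The Record Does Not Reveal the Sign

*Muting is hard to detect.* Apply (14) to the single row proportional to $(\gamma_u1_{u<t})_u$, a vector of norm at most $\sqrt n$. Together with the variance bound on $\xi_u$, this gives $\mathbb Ew_{t,i}^2\lesssim d_in/B$.

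In both runs, the record is the same function of the pairs $(x_{t,l},r_{t,l})$. Given the past and $x_{t,l}$, the residual is Gaussian with variance $\sigma^2$. Its means in the two runs differ by $x_{t,l,i}w_{t,i}$. The chain rule and data processing give
$$\mathrm{KL}(\mathbb Q_\alpha\|\mathbb P_\alpha)\le\sum_{t<n}\frac{BH_{ii}\,\mathbb Ew_{t,i}^2}{2\sigma^2}\lesssim(nd_i)^2\le\eta^2. \tag{15}$$

*Flipping the sign is hard to detect.* Let $\alpha'$ be $\alpha$ with its $i$th sign flipped. Condition on all labels and all $z_{t,l,u}$ with $u\ne i$. In the muted run, this determines the residuals, the losses, $q$, and every coordinate of the trajectory except the $i$th. None of these depends on $\alpha_i$. Conditionally,
$$\xi\sim\mathcal N\big(0,\operatorname{diag}(\ell_t)/B\big).$$

Each buffer is a fixed linear combination of the gradients. So the $i$th coordinates of the buffers are a fixed function of $V(\xi+\rho\alpha_iq)$, for some $V$ with at most $M'$ orthonormal rows. When $\min_t\ell_t\ge1/4$, the conditional KL divergence between the two signs is therefore at most $8\rho^2B\|Vq\|^2$.

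Given $\mathcal F_t$, the loss $\ell_t$ is distributed as $\chi_B^2/B$ times a variance of at least $\sigma^2\ge1/2$. Since $\Pr(\chi_B^2\le B/2)\le e^{-B/16}$, the condition $\min_t\ell_t\ge1/4$ fails with probability at most $ne^{-B/16}$.

Now apply Pinsker's inequality to (14), and to (15) for both signs. The triangle inequality gives
$$\mathrm{TV}(\mathbb P_\alpha,\mathbb P_{\alpha'})\le ne^{-B/16}+O(\eta).$$
This is at most $1/2$ once $\eta$ is small and $B\ge C\log(2n)$.

### B.4 From Signs to Risk

Since $H\succeq\Lambda/2$, (12) gives
$$\|\widehat w-w^*\|_H^2\ge\frac12\sum_{i\in\mathcal I}\big(\sqrt{d_i}\,\widehat w_i+\sigma^2\theta\rho\alpha_i\big)^2.$$
Draw $\alpha$ uniformly, as in Assouad's lemma. By the total variation bound, any guess of $\alpha_i$ from the record is wrong with probability at least $1/4$. Apply this to the guess $-\operatorname{sign}(\widehat w_i)$. The expected risk is at least
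$$\frac{k\sigma^4\theta^2\rho^2}{8}\gtrsim k^{1-b}\ge(\Gamma/D)^\beta .$$
Substituting $\Gamma$ proves Theorem 3. ∎

## C Complete Proofs of Lemma 2 and Corollary 2

*Proof of Lemma 2.* Pinsker's theorem concerns observations $Y_i=\vartheta_i+D^{-1/2}\xi_i$ with independent standard Gaussian $\xi_i$. It states that the minimax squared error over $\sum_i i^{b-1}\vartheta_i^2\le1$ is $(1+o(1))C_\star D^{-\beta}$.

Choose $L\le N$ with $D^{1/b}\ll L\ll D$. Take $H=\operatorname{diag}(i^{-a})$, $\sigma=1$, and $H^{1/2}w^*=(\vartheta_1,\dots,\vartheta_L,0,\dots)$. These problems lie in $\mathcal P$.

Let $Z$ consist of the first $L$ columns of the whitened design. For some $D'=(1+o(1))D$, the event $Z^\top Z\preceq D'I$ has probability tending to one. Given sequence observations with noise variance $1/D'$, draw a design conditioned on this event, and generate the labels
$$ZY_{1:L}+\mathcal N(0,I-ZZ^\top/D').$$
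They have exactly the conditional law of the regression model.

A regression estimator with worst-case risk $\mathcal R$ therefore yields a sequence estimator with risk at most $(1+o(1))\mathcal R+L^{1-b}$. Since $L^{1-b}=o(D^{-\beta})$, the claim follows. ∎

*Proof of Corollary 2.* Let $\bar\mu$ be the point of $[1/b,1/(1+s)]$ closest to $\mu$, and put $\nu=(1-\bar\mu)/s$. In both cases $\nu<1$, and the claimed order of the CBS is $D^{1-\nu}$.

*Optimal risk.* In case 1, Lemma 2 and Theorem 2 with arbitrarily small $\delta$ give $\mathcal E_M^{\rm opt}(D)\sim C_\star D^{-\beta}$. In case 2, apply Lemma 3 with $J=0$, $n=\lceil D^{a/b}\rceil$ and $B=\lfloor D/n\rfloor$. The tail average then has risk $\lesssim n^{-s}+n^{1/a}/D\lesssim D^{-\beta}$.

*Lower bound on the CBS in case 1.* Choose $\delta$ with $(1+C\delta)(1+\varepsilon)^{-\beta}<1$. Apply Theorem 2 with exponent $\bar\mu$ and budget $(1+\varepsilon)D$. The record has size at most $\frac23D^{\bar\mu}+3\le M$. By Lemma 2, its risk is below $\mathcal E_M^{\rm opt}(D)$ for large $D$. Its batch size is of order $D^{1-\nu}$.

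*Upper bound on the CBS in both cases.* Suppose $K'D^{1-\nu}\le B\le2D$, where $K'\ge2$. Extra steps can be ignored, so $\mathcal E_M(n,B)$ is nonincreasing in $n$. It therefore suffices to rule out $n=\lfloor2D/B\rfloor$.

For this $n$, we have $D\le nB\le2D$ and $n\le2D^\nu/K'$. Also $\max\{n^{1/a},\min\{M,n\}\}\le2D^{\bar\mu}$. Hence
$$D_{\rm eff}\le2(2/K')^sD .$$
By Theorem 3, a sufficiently large constant $K'$ makes $\mathcal E_M(n,B)$ exceed any given multiple of $D^{-\beta}$. In particular it exceeds $\mathcal E_M^{\rm opt}(D)$. Thus $B_M^*(D)<K'D^{1-\nu}$ for large $D$. ∎
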